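\documentclass[draftcls,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}

\title{Compressing Encrypted Data with Perfect Secrecy\\ by Permuting Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are compressed first and encrypted afterwards, perfect secrecy is possible with both the compression rate and the key rate approaching the rate-distortion function $R(D)$. Kang and Liu attained the same rates in the reversed order for i.i.d.\ sources, using a permutation cipher. In their system the information that the compressed message leaks, given the type of the source sequence, is exponentially small. We show that the leakage can be made exactly zero, without conditioning on the type. Our cipher shuffles segments of the source, and our compressor, which has no key, produces labels of a fixed composition and breaks ties at random. Both rates approach $R(D)$ for every finite-alphabet stationary ergodic source and every distortion level above the minimum. For i.i.d.\ sources and nontrivial distortion levels, the excess rate is $O(\log\log n/\log n)$ at block length $n$, some randomness in the compressor is necessary, and it suffices to use that randomness with exponentially small probability. We also settle the setting of Kang and Liu's theorem, where the source is i.i.d.\ and a deterministic compressor of rate $R$ is prescribed. For key rates $R<R_s<H(X)$, the best leakage exponent that holds for every such compressor is exactly $R_s-R$.
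\end{abstract}

\section{Introduction}\label{sec:intro}
Data that travel over a public network usually have to be both compressed and kept secret. The two tasks may fall to different parties. The owner of the data holds the key, while the operator of the network does the compression. This paper asks whether such a division of labor forces any loss of secrecy for the transmitted message.

Let $X^n$ be a block of a stationary source on a finite alphabet $\mathcal{X}$, and let $\mathcal{Y}$ be a finite reconstruction alphabet. Given $d:\mathcal{X}\times\mathcal{Y}\to[0,\bar d]$, we put $d(x^n,y^n)=\frac1n\sum_{i}d(x_i,y_i)$ and
\begin{align}
D_{\min}=\E\min_y d(X_1,y),\qquad D_{\max}=\min_y\E\, d(X_1,y).
\end{align}
The rate-distortion function is
\begin{align}
R(D)=\inf_{n\ge1}\ \frac1n\min_{P_{Y^n|X^n}:\,\E d(X^n,Y^n)\le D}I(X^n;Y^n).
\end{align}
It is convex, and hence continuous for $D>D_{\min}$. Logarithms are natural unless a base is shown. We write $P_{x^n}$ for the type of $x^n$ and $\mathcal{T}_P^n$ for a type class.

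The key $K$ is uniform on $N$ values and independent of the source. A message $J$ with at most $M$ values is sent in public, and the receiver computes $Y^n$ from $(J,K)$. The compression rate is $\frac1n\log M$ and the key rate is $\frac1n\log N$. The system has \emph{perfect secrecy} if $I(X^n;J)=0$. In that case $I(X^n;J,K)=I(X^n;J|K)=I(X^n;K|J)$, so $\E d(X^n,Y^n)\le D$ implies the classical bounds
\begin{align}
\frac1n\log M\ge R(D),\qquad \frac1n\log N\ge R(D).\label{outer}
\end{align}
The conventional system, a rate-distortion code followed by a one-time pad \cite{Shannon}, approaches both bounds with perfect secrecy.

Johnson \emph{et al.}\ \cite{Johnson} introduced the \emph{reversed} system, in which encryption comes first and the compressor has no key. They add the key to the source and treat it as decoder side information. Their scheme decodes and decrypts jointly, and in general it does not meet both bounds in (\ref{outer}); see \cite{KL14}.

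Kang and Liu \cite{KL14} proposed to encrypt by a key-dependent permutation $\pi_K$ of the $n$ positions. With a compression function $g$ and a reconstruction function $\varphi$, their system is
\begin{align}
Z^n=\pi_K(X^n),\qquad J=g(Z^n),\qquad Y^n=\pi_K^{-1}(\varphi(J)).\label{system}
\end{align}
Their type I cipher stores an arbitrary list of $N$ permutations. Their type II cipher, which follows \cite{AD}, has $N=2^L$ and $\pi_k=\sigma_L^{k_L}\circ\cdots\circ\sigma_1^{k_1}$ for $k\in\{0,1\}^L$. For an i.i.d.\ source, the system has these properties.
\begin{enumerate}
\item Rates: both bounds in (\ref{outer}) are approached.
\item Secrecy: for every $g$ of rate $R$, every key rate $R_s>R$ and large $n$, there are ciphers of both types with
\begin{align}
I(X^n;g(\pi_K(X^n))\mid P_{X^n})\le e^{-n\mu}.\label{KL}
\end{align}
This is \cite[Theorem 1]{KL14}, and the exponent stated in its proof is $\mu=(R_s-R)/7$. The type itself is not protected.
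\item Separation: encryption, compression, reconstruction and decryption are four separate operations.
\end{enumerate}
The journal version \cite{KL16} upgrades the guarantee to strong secrecy, with exponentially small leakage. To our knowledge, perfect secrecy at the rates (\ref{outer}) has not been obtained for a reversed system with a general source and distortion measure.

In this paper we obtain it within the architecture (\ref{system}), allowing the compressor private randomness that is shared with no one. The idea is to choose a \emph{group} of permutations that has only about $e^{nR(D)}$ elements and has a single orbit that is a good source code. Cut the source into segments of length $\ell$, and shuffle $m\approx e^{\ell R(D)}$ of them. The key rate is about $\frac1\ell\log m$. The number of segments is also about the size of a good code of length $\ell$, so the rearrangements of one list of $m$ codewords form a good code of length $\ell m$. If the compressor commutes with shuffling, the key acts on its output as a one-time pad.

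The proposed system has the following properties.
\begin{enumerate}
\item Rates: both bounds in (\ref{outer}) are approached for every stationary ergodic source and every $D>D_{\min}$ (Theorem \ref{thm:main}). For an i.i.d.\ source and $D_{\min}<D<D_{\max}$, the excess is $O(\log\log n/\log n)$, with nearly linear running time (Theorem \ref{thm:red}).
\item Perfect secrecy: $J$ has the same distribution for every input $x^n$.
\item Separation: the four operations remain separate, and no table of permutations is stored.
\item Choice of code: for an i.i.d.\ source, any compression function of length $\ell$ and rate $R$ can be used on the segments, with any key rate $R_s>R$. Only an exponentially small (in $\ell$) expected fraction of its outputs is altered, but the overall block length is exponential in $\ell$ (Theorem \ref{thm:any}).
\item Private randomness: for an i.i.d.\ source and $D<D_{\max}$ it cannot be avoided, but it need only be used with exponentially small probability (Theorem \ref{thm:coins}).
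\end{enumerate}
We also determine what is possible when $g$ may not be altered at all. Then (\ref{KL}) holds with $\mu$ arbitrarily close to $R_s-R$, and for $R_s<H(X)$ no larger exponent holds for all $g$ (Theorem \ref{thm:fixed}). Thus zero leakage cannot come from a better choice of cipher alone.

As in \cite{KL14}, leakage is measured at the output of the compressor. The compressor itself sees which segments occur. More generally, any invertible cipher has $I(X^n;Z^n)\ge H(X^n)-\log N$, so the ciphertext cannot be secret at key rates below the entropy rate.

Several ingredients come from earlier work. Codebooks consisting of the rearrangements of one word are the permutation source codes of \cite{BJW}. Our codebook is a vector permutation code in the sense of \cite{FBS}; see also \cite{NVG}. Block scrambling is used in practical encryption-then-compression of images \cite{Kurihara}, and permutation ciphers have been studied under list secrecy in \cite{YLL}. That a uniform group element hides a point of an orbit is the principle of Shannon's cipher \cite{Shannon}. Our contribution is to make the codebook an orbit of the cipher group, and to show that this gives perfect secrecy at no cost in either rate.

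Section \ref{sec:system} describes the system and bounds its distortion. Section \ref{sec:leak} proves perfect secrecy and derives the coding theorems. Section \ref{sec:fixed} treats a prescribed compressor, and Section \ref{sec:concl} concludes. Detailed proofs are in the appendices.

\section{Reversed System Based on Segment Permutations}\label{sec:system}
The system is built on an \emph{inner code} of length $\ell$,
\begin{align}
g_0:\mathcal{X}^\ell\to\{1,\dots,M_0\},\qquad \varphi_0:\{1,\dots,M_0\}\to\mathcal{Y}^\ell .
\end{align}
We call the values of $g_0$ \emph{labels}. Let $q_j=\Prob(g_0(X^\ell)=j)$ and $D_0=\E d(X^\ell,\varphi_0(g_0(X^\ell)))$. We also fix an integer $m\ge M_0$.

\subsection{Segment Permutation Cipher}
A \emph{layout} is a family of disjoint intervals $B_{s,i}\subset\{1,\dots,n\}$, for $1\le s\le t$ and $1\le i\le m$, each of $\ell$ consecutive positions. The layout is public. The restriction of a sequence to $B_{s,i}$ is a \emph{segment}, and the $m$ segments with the same $s$ form \emph{frame} $s$. There are $r=n-\ell mt$ positions outside the frames.

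The symmetric group $\mathcal{S}_m$ acts on $m$-tuples by $(\sigma\cdot u)_{\sigma(i)}=u_i$, so that $\sigma\cdot(\tau\cdot u)=(\sigma\tau)\cdot u$. The key is $K=(K_1,\dots,K_t)$, uniform on $\mathcal{S}_m^t$. The cipher $\pi_K$ applies $K_s$ to the segments of frame $s$ and leaves the other positions in place. This is a type I permutation cipher whose permutations form a subgroup of $\mathcal{S}_n$.

\subsection{Fixed-Composition Compressor}
Round the numbers $mq_j$ to nonnegative integers $m_j$ with
\begin{align}
\sum_j m_j=m,\qquad |m_j-mq_j|<1 .\label{quota}
\end{align}
Let $\mathcal{W}$ be the set of words in $\{1,\dots,M_0\}^m$ in which each label $j$ occurs exactly $m_j$ times. The group $\mathcal{S}_m$ acts transitively on $\mathcal{W}$.

For a frame $z\in(\mathcal{X}^\ell)^m$, let $z^*$ be its rearrangement in lexicographic order, and let
\begin{align}
\mathcal{A}(z)=\{\tau\in\mathcal{S}_m:\tau\cdot z=z^*\}.
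\end{align}
Let $n_j(z)$ be the number of segments of $z$ on which $g_0$ equals $j$. The compressor treats the frames of the ciphertext independently. On a frame $z$ it does the following.
\begin{enumerate}
\item It draws $T$ uniformly from $\mathcal{A}(z)$. That is, it sorts the segments and breaks ties between identical segments at random.
\item It forms a word $\beta(z^*)\in\mathcal{W}$. For each $j$, the first $\min\{n_j(z),m_j\}$ segments of $z^*$ with $g_0$-value $j$ get the label $j$. The other segments, which we call \emph{relabeled}, get the unused labels in increasing order.
\item It outputs $T^{-1}\cdot\beta(z^*)$, which lists the labels in the order in which the segments arrived.
\end{enumerate}
The message $J$ consists of these $t$ words. The reconstruction function applies $\varphi_0$ to every label and writes a fixed symbol in the $r$ other positions. The receiver then applies $\pi_K^{-1}$.

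\subsection{Rates and Distortion}
We may take $M=M_0^{mt}$, and we have $N=(m!)^t\le m^{mt}$. Since $\ell mt\le n$,
\begin{align}
\frac1n\log M\le\frac1\ell\log M_0,\qquad \frac1n\log N\le\frac1\ell\log m .\label{rates}
\end{align}
Let $\rho$ be the expected fraction of the $mt$ segments that are relabeled.

\begin{Lem}\label{lem:dist}
For every stationary source and every layout,
\begin{align}
\E d(X^n,Y^n)\le D_0+\bar d\left(\rho+\frac rn\right).\label{dist}
\end{align}
\begin{enumerate}
\item If the source is i.i.d., every layout has $\rho\le\sqrt{M_0/m}$.
\item If the source is ergodic, there is a constant $r_0$ such that, for all large $n$, some layout has $r\le r_0$ and $\rho\le2\sqrt{M_0/m}$. Here $r_0$ depends on the source, the inner code and $m$.
\end{enumerate}
\end{Lem}

The proof is in Appendix \ref{app:dist}. The fraction of relabeled segments in a frame is the variational distance between the empirical distribution of its $g_0$-values and $(m_j/m)_j$. For independent segments this is a sampling error. For a source with memory, we place the segments of a frame at suitable offsets, so that their labels are nearly uncorrelated on average.

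The lemma shows that $m$ need only be a large constant multiple of $M_0$. By (\ref{rates}), the effect of that constant on the key rate disappears as $\ell$ grows.

\section{Information Leakage of the Segment Permutation Cipher}\label{sec:leak}
The secrecy of the system needs no assumption on the source or on the parameters.

\begin{Lem}\label{lem:secret}
For every $x^n\in\mathcal{X}^n$, the conditional distribution of $J$ given $X^n=x^n$ is uniform on $\mathcal{W}^t$. Hence $I(X^n;J)=0$ for every distribution of $X^n$.
\end{Lem}

The proof is in Appendix \ref{app:secret}. A shuffled frame has the same sorted form as the original, and random tie-breaking makes the sorting step compatible with the shuffle. So compressing the encrypted frame is equivalent, in distribution, to compressing the plain frame and then shuffling the labels with the key. The latter is a one-time pad on $\mathcal{W}$.

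\subsection{Perfect Secrecy at the Optimal Rates}
Let the source be stationary and ergodic, and let $D>D_{\min}$ and $R>R(D)$. By continuity we can choose $D'\in(D_{\min},D)$ and $\epsilon>0$ with
\begin{align}
R(D')+2\epsilon<R,\qquad D'+3\epsilon<D.\label{slack}
\end{align}
We use the source coding theorem for stationary ergodic sources \cite[Sec.~9.8]{Gallager}, \cite[Sec.~7.2]{Berger}. It states that for all large $\ell$ there is a code of length $\ell$ with
\begin{align}
M_0\le e^{\ell(R(D')+\epsilon)},\qquad D_0\le D'+\epsilon .
\end{align}
Fix a positive integer $c\ge(2\bar d/\epsilon)^2$. Then fix such a code with $\ell\epsilon\ge\log c$, and put $m=cM_0$. This gives
\begin{align}
\frac1\ell\log m\le R(D')+2\epsilon,\qquad 2\bar d\sqrt{M_0/m}\le\epsilon .\label{choice}
\end{align}
By (\ref{rates}), both rates are below $R$. By Lemma \ref{lem:dist}, the distortion is at most $D'+2\epsilon+\bar d r_0/n$, which is below $D$ for large $n$. The work per frame does not depend on $n$. Together with Lemma \ref{lem:secret} and (\ref{outer}), this proves our main result.

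\begin{Theo}\label{thm:main}
Let the source be stationary and ergodic on a finite alphabet, and let $D>D_{\min}$ and $R>R(D)$. For all large $n$ there is a reversed system (\ref{system}), with a permutation cipher and a privately randomized compressor, such that
\begin{align}
\frac1n\log M\le R,\qquad\frac1n\log N\le R,\qquad \E d(X^n,Y^n)\le D,\qquad I(X^n;J)=0 .
\end{align}
The distribution of $J$ is the same for every input, and the system uses $O(n)$ operations. No perfectly secret system with distortion at most $D$ has either rate below $R(D)$.
\end{Theo}

In operation counts, an arithmetic operation or a uniform draw from at most $m$ values has unit cost, and the code is designed in advance.

\emph{Remark}: The theorem has no counterpart for exact recovery of the block. In (\ref{system}) the type of $Y^n$ is a function of $J$, so under perfect secrecy it is independent of $X^n$. When $\mathcal{Y}=\mathcal{X}$, it follows that $\Prob(Y^n=X^n)\le\max_P\Prob(P_{X^n}=P)$. This tends to zero for every nonconstant i.i.d.\ source.

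\subsection{Memoryless Sources}
For an i.i.d.\ source we can let $\ell$ grow with $n$. We need the following form of the classical $O(\log\ell/\ell)$ redundancy bound \cite{Pilc,ZYW}. Appendix \ref{app:inner} gives a proof, so that no further regularity conditions are needed.

\begin{Lem}\label{lem:inner}
Let the source be i.i.d.\ and let $D_{\min}<D<D_{\max}$. There is a constant $C$ such that, for all large $\ell$, some code of length $\ell$ has $M_0\le\ell^Ce^{\ell R(D)}$ and $D_0\le D-1/\ell$.
\end{Lem}

Fix $\gamma\in(0,1)$, note that $R(D)>0$, and use this code with
\begin{align}
\ell=\left\lfloor\frac{\gamma\log n}{2R(D)}\right\rfloor,\qquad m=\left\lceil(2\bar d\ell)^2\right\rceil M_0,\qquad t=\left\lfloor\frac n{\ell m}\right\rfloor .
\end{align}
Then $\bar d\rho\le1/(2\ell)$ by Lemma \ref{lem:dist}. Also $r<\ell m\le n^{\gamma/2+o(1)}$, so $\bar dr/n\le1/(2\ell)$ for large $n$. The distortion is therefore at most $D$, and both rates are at most $\frac1\ell\log m\le R(D)+O(\log\ell/\ell)$.

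We may take $g_0$ to be the nearest-codeword rule. Evaluating it on all segments costs $O(nM_0)$ operations, and the remaining steps cost $O(n\log n)$. We have shown the following.

\begin{Theo}\label{thm:red}
Let the source be i.i.d., let $D_{\min}<D<D_{\max}$, and fix $\gamma\in(0,1)$. There are reversed systems with a permutation cipher and a privately randomized compressor that have perfect secrecy, distortion at most $D$, running time $O(n^{1+\gamma})$, and
\begin{align}
\max\left\{\frac1n\log M,\frac1n\log N\right\}\le R(D)+O\left(\frac{\log\log n}{\log n}\right).
\end{align}
\end{Theo}

The inner code need not be a good one. Given any $g_0$ with $M_0\le e^{\ell R}$ and any $R_s>R$, put $m=\lfloor e^{\ell R_s}\rfloor$. Then $m\ge M_0$ and $m\ge\frac12e^{\ell R_s}$. Lemmas \ref{lem:dist} and \ref{lem:secret} and (\ref{rates}) give a zero-leakage counterpart of (\ref{KL}).

\begin{Theo}\label{thm:any}
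Let the source be i.i.d., let $g_0$ be any compression function of length $\ell$ and rate at most $R$, and let $R_s>R$. For every multiple $n$ of $\ell\lfloor e^{\ell R_s}\rfloor$, the system of Section \ref{sec:system} with $r=0$ has compression rate at most $R$, key rate at most $R_s$, and $I(X^n;J)=0$. Its message agrees with the string of $g_0$-values of the ciphertext segments, except in an expected fraction
\begin{align}
\rho\le\sqrt2\,e^{-\ell(R_s-R)/2}
\end{align}
of the entries. Its distortion exceeds that of the inner code by at most $\bar d\rho$.
\end{Theo}

\subsection{The Role of Private Randomness}
Suppose the source is i.i.d.\ and the compressor in (\ref{system}) is deterministic. Take a letter $a$ with $P_X(a)>0$. Every permutation fixes $(a,\dots,a)$, so $J$ is constant on this input. Perfect secrecy then forces $J$ to be constant almost surely. Hence $Y^n$ is independent of $X^n$, and the distortion is at least $D_{\max}$.

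So randomness is necessary, but very little is needed. Identical segments are rare enough that tie-breaking consumes few bits. The cipher can supply those bits by randomly swapping a small number of pairs of symbols, as in von Neumann's procedure \cite{vN}. Private coins are needed only if this supply runs out. Appendix \ref{app:coins} gives the details and proves the second and third parts of the next theorem.

\begin{Theo}\label{thm:coins}
Let the source be i.i.d., and let $D_{\min}<D<D_{\max}$ and $R>R(D)$.
\begin{enumerate}
\item No system (\ref{system}) with a deterministic compressor has perfect secrecy and distortion at most $D$.
\item There is $\mu>0$ such that, for all large $n$, the rates, distortion and perfect secrecy of Theorem \ref{thm:main} are attained by a system whose compressor uses private randomness with probability at most $e^{-n\mu}$.
\item With the same cipher, a deterministic compressor meets the same rate and distortion bounds and has $I(X^n;J)\le e^{-n\mu}$, with no conditioning on the type.
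\end{enumerate}
\end{Theo}

\section{Information Leakage with a Prescribed Compressor}\label{sec:fixed}
We return to the exact setting of (\ref{KL}). The source is i.i.d., the deterministic function $g$ on $\mathcal{X}^n$ is given, and only the cipher may be chosen.

\begin{Lem}\label{lem:fixed}
Let $g$ take values in $\{1,\dots,M\}$.
\begin{enumerate}
\item For every $N$ there is a type I cipher with $N$ keys such that
\begin{align}
I(X^n;g(\pi_K(X^n))\mid P_{X^n})\le\log\left(1+\frac{M-1}N\right).\label{upper}
\end{align}
If $N$ is a power of two, there is also such a type II cipher.
\item If $N\ge M$, there is a function $g'$ with at most $2M$ values and $\Prob(g'(X^n)\ne g(X^n))\le M/(2N)$ such that every permutation cipher with at most $N$ keys has
\begin{align}
I(X^n;g'(\pi_K(X^n))\mid P_{X^n})\ge\frac{M\log2}{4N}\,\Prob\left(|\mathcal{T}^n_{P_{X^n}}|\ge2N\right).\label{lower}
\end{align}
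\end{enumerate}
\end{Lem}

The proof is in Appendix \ref{app:fixed}. The first part is the second-moment calculation familiar from channel resolvability \cite{Hayashi}. The second part shows that the small preimage sets, which appear as an error term in the analysis of \cite{KL14}, are a real obstruction. It applies to a slight modification of any $g$, including an optimal rate-distortion code.

Let $0<R<R_s$. Choosing $N$ to be the largest power of two not above $e^{nR_s}$ bounds (\ref{upper}) by $2e^{-n(R_s-R)}$. For the converse, take $M=\lfloor e^{nR}/2\rfloor$ and $N=\lfloor e^{nR_s}\rfloor$. We have $|\mathcal{T}_P^n|\ge(n+1)^{-|\mathcal{X}|}e^{nH(P)}$ \cite{CK}, so the probability in (\ref{lower}) tends to one if $R_s<H(X)$. Since $(\log2)/8>1/12$, we arrive at the following statement.

\begin{Theo}\label{thm:fixed}
Let the source be i.i.d.\ and let $0<R<R_s$. For every $n$ and every deterministic $g$ of rate at most $R$, there are type I and type II ciphers of key rate at most $R_s$ with
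\begin{align}
I(X^n;g(\pi_K(X^n))\mid P_{X^n})\le2e^{-n(R_s-R)}.
\end{align}
If $R_s<H(X)$, then for all large $n$ there is a $g$ of rate at most $R$ for which every permutation cipher of key rate at most $R_s$ leaks at least $\frac1{12}e^{-n(R_s-R)}$ given the type.
\end{Theo}

\section{Conclusion}\label{sec:concl}
We have shown that a permutation cipher followed by a keyless, privately randomized compressor attains perfect secrecy at the optimal compression and key rates, for every finite-alphabet stationary ergodic source and every $D>D_{\min}$. The reversed system therefore matches the conventional one in rates, in secrecy of the transmitted message, and in separation of the operations. For an i.i.d.\ source and a prescribed compressor, we found the optimal worst-case leakage up to a constant factor at key rates below the entropy.

Two questions remain open. Our excess rate $O(\log\log n/\log n)$ is much larger than the $O(\log n/n)$ of the conventional system, and we do not know whether this is unavoidable. We also do not know whether a deterministic compressor can have exactly zero leakage \emph{given the type} at the optimal rates.

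\appendices

\section{Proof of Lemma \ref{lem:dist}}\label{app:dist}
Applying one permutation to both arguments does not change the distortion, so $d(X^n,Y^n)=d(Z^n,\varphi(J))$. The segments of $Z^n$ are those of $X^n$ in a different order. A segment $u$ that is not relabeled has distortion $d(u,\varphi_0(g_0(u)))$. Every position in a relabeled segment, and every position outside the frames, has distortion at most $\bar d$. By stationarity each segment of $X^n$ is distributed as $X^\ell$. Summing over the positions gives (\ref{dist}).

Let $\hat q$ be the empirical distribution of the $g_0$-values in a frame. It is the same before and after encryption. The fraction of relabeled segments in the frame is
\begin{align}
\sum_j\left(\hat q_j-\frac{m_j}m\right)^+=\frac12\sum_j\left|\hat q_j-\frac{m_j}m\right|\le\frac12\|\hat q-q\|_1+\frac{M_0}{2m},
\end{align}
where we used (\ref{quota}). By the Cauchy--Schwarz inequality and $M_0\le m$, its expectation is at most
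\begin{align}
\frac12\sqrt{M_0\,\E\|\hat q-q\|_2^2}+\frac12\sqrt{\frac{M_0}m}.\label{rho}
\end{align}
For an i.i.d.\ source, $\E\|\hat q-q\|_2^2=\sum_jq_j(1-q_j)/m\le1/m$. This proves the first part.

Now let the source be ergodic. The sequence of consecutive $\ell$-blocks need not be ergodic, so we vary the phases of the segments. A similar device is used in \cite[Sec.~9.8]{Gallager}. Define $\xi_a\in\mathbb{R}^{M_0}$, for $a\ge0$, by
\begin{align}
\xi_a(j)=\mathbf{1}\{g_0(X_{a+1},\dots,X_{a+\ell})=j\}-q_j .
\end{align}
This process is stationary and ergodic, with mean zero and $\E\|\xi_a\|_2^2\le1$. By the mean ergodic theorem there is an integer $U$ with
\begin{align}
\E\left\|\frac1U\sum_{u=0}^{U-1}\xi_u\right\|_2^2\le\frac1m .\label{ergodic}
\end{align}
Put $t=\lfloor(n/m-U)/\ell\rfloor$, which is positive for large $n$. Given offsets $u_1,\dots,u_m\in\{0,\dots,U-1\}$, let
\begin{align}
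a_i=(i-1)(t\ell+U)+u_i,\qquad B_{s,i}=\{a_i+(s-1)\ell+1,\dots,a_i+s\ell\}.
\end{align}
These intervals are disjoint and lie in $\{1,\dots,n\}$, and $r\le r_0:=m(U+\ell)$. In frame $s$ we have $\hat q-q=\frac1m\sum_i\xi_{a_i+(s-1)\ell}$. By stationarity, the distribution of this vector does not depend on $s$.

Choose the offsets independently and uniformly. Let $\bar\xi_i$ be the average of $\xi_{a_i}$ over the $U$ values of $u_i$. For $i\ne i'$, the average of $\E\langle\xi_{a_i},\xi_{a_{i'}}\rangle$ over the offsets equals $\E\langle\bar\xi_i,\bar\xi_{i'}\rangle$. This is at most $1/m$ by (\ref{ergodic}), stationarity and Cauchy--Schwarz. The terms with $i=i'$ are at most $1$. Hence $\E\|\hat q-q\|_2^2\le2/m$ on average over the offsets, and so also for some fixed choice. For that choice, (\ref{rho}) gives $\rho\le2\sqrt{M_0/m}$.

\section{Proof of Lemma \ref{lem:secret}}\label{app:secret}
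Fix $x^n$. Let $u$ be its frame $s$, and let $T_s$ be the permutation that the compressor draws for this frame. The ciphertext frame is $z=K_s\cdot u$. Then $z^*=u^*$, and
\begin{align}
\tau\in\mathcal{A}(z)\iff(\tau K_s)\cdot u=u^*\iff\tau K_s\in\mathcal{A}(u).
\end{align}
Given $K_s$, the permutation $T_s$ is uniform on $\mathcal{A}(z)$. Therefore $S=T_sK_s$ is uniform on $\mathcal{A}(u)$, whatever the value of $K_s$. In particular $S$ is independent of $K_s$.

The output for this frame is
\begin{align}
T_s^{-1}\cdot\beta(u^*)=K_s\cdot\left(S^{-1}\cdot\beta(u^*)\right).
\end{align}
The word in parentheses lies in $\mathcal{W}$ and is independent of $K_s$. Since $K_s$ is uniform on a group that acts transitively on $\mathcal{W}$, the output is uniform on $\mathcal{W}$. The pairs $(K_s,T_s)$ are independent across frames, so $J$ is uniform on $\mathcal{W}^t$.

\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}
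Write $P=P_X$ and discard letters of probability zero. For $D_{\min}<D<D_{\max}$, there is an optimal test channel $V$ with output distribution $Q$ such that $V(y|x)$ is proportional to $Q(y)e^{-\lambda d(x,y)}$, with $\lambda$ finite \cite[Sec.~2.5]{Berger}. After discarding letters with $Q(y)=0$, all entries of $V$ are positive. Thus $V_\theta=(1-\theta)V+\theta Q$ is a channel with entries bounded away from zero for $\theta$ in a neighborhood of $[0,1]$. Define
\begin{align}
F(P',\theta)&=\sum_{x,y}P'(x)V_\theta(y|x)\log\frac{V_\theta(y|x)}{Q(y)},\\
G(P',\theta)&=\sum_{x,y}P'(x)V_\theta(y|x)d(x,y).
\end{align}
The function $G$ is a polynomial, and we use it for all real $\theta$.

The function $F(P,\cdot)$ is convex, with $F(P,0)=R(D)$ and $F(P,1)=0$. Hence $a:=-\partial_\theta F(P,0)\ge R(D)>0$. With $\Delta=P'-P$, there are fixed vectors $f,h,h'$ such that
\begin{align}
F(P',\theta)&=R(D)+\langle f,\Delta\rangle-a\theta+O(\|\Delta\|_\infty|\theta|+\theta^2),\label{F}\\
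G(P',\theta)&=G(P,0)+\langle h,\Delta\rangle+\kappa\theta+\theta\langle h',\Delta\rangle .\label{G}
\end{align}
Here $G(P,0)\le D$, and $\kappa=\sum_{x,y}P(x)Q(y)d(x,y)-G(P,0)\ge D_{\max}-D>0$. Put
\begin{align}
\theta(P')=\frac{\langle f,\Delta\rangle}a-\frac b\ell,
\end{align}
where the constant $b>0$ is chosen below. The type $\hat P$ of $X^\ell$ has mean $P$ and covariance $O(1/\ell)$. So (\ref{G}) gives
\begin{align}
\E\,G(\hat P,\theta(\hat P))\le D-\frac{\kappa b}\ell+\frac{C_1}\ell,\label{EG}
\end{align}
with $C_1$ independent of $b$.

Call $P'$ typical if $\|\Delta\|_\infty\le\sqrt{\log\ell/\ell}$. By Hoeffding's inequality, $\hat P$ is atypical with probability $O(\ell^{-2})$. For typical $P'$, (\ref{F}) gives $F(P',\theta(P'))\le R(D)+O(\log\ell/\ell)$.

Let $x^\ell$ have a typical type $P'$. Every letter occurs $\Omega(\ell)$ times in it, so $V_{\theta(P')}$ can be rounded to a conditional type $V'$ given $x^\ell$, with an error $O(1/\ell)$ in each entry. This changes the divergence $F$ and the distortion $G$ by at most $C_2/\ell$, where $C_2$ does not depend on $b$ once $\ell$ is large. The standard estimate for conditional type classes \cite[Ch.~2]{CK} shows that a word drawn from $Q^\ell$ has conditional type $V'$ with probability at least
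\begin{align}
(\ell+1)^{-|\mathcal{X}||\mathcal{Y}|}\exp\left(-\ell F(P',\theta(P'))-C_2\right)\ge\ell^{-C_3}e^{-\ell R(D)},
\end{align}
for a constant $C_3$ that may depend on $b$.

Draw $M_0=\lceil\ell^{C_3+1}e^{\ell R(D)}\rceil$ codewords independently from $Q^\ell$. With probability at least $1-e^{-\ell}$, one of them has conditional type $V'$ given $x^\ell$. Its distortion is then at most $G(P',\theta(P'))+C_2/\ell$. Both $d$ and $G(\hat P,\theta(\hat P))$ are bounded, so by (\ref{EG}) the mean distortion of nearest-codeword encoding is at most
\begin{align}
D-\frac{\kappa b-C_1-C_2}\ell+O(\ell^{-2}).
\end{align}
Take $b=(C_1+C_2+2)/\kappa$. For large $\ell$, some codebook then has $D_0\le D-1/\ell$.

\section{Proof of Theorem \ref{thm:coins}}\label{app:coins}
The first part was proved before the statement. Since $D_{\min}<D_{\max}$, the source is not constant, and $p=\Prob(X_1\ne X_2)>0$. Choose $D'$ as in (\ref{slack}). Then choose $\delta\in(0,1/4)$, and after it $\epsilon>0$, so small that
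\begin{align}
R(D')+2\epsilon+\delta\log2<R,\qquad D'+3\epsilon+2\delta\bar d<D,\qquad 6\epsilon<\frac{\delta p}8 .
\end{align}
Choose the inner code and $m$ as in (\ref{choice}), with $\ell$ large enough for the estimate below. They remain fixed as $n$ grows.

Reserve $\lfloor\delta n\rfloor$ disjoint pairs of positions at the end of the block, and fill the rest with as many frames as possible. Then $r\le2\delta n+\ell m$. Extend the key by one bit for each pair, which decides whether the pair is swapped. This is again a permutation cipher, and its key rate grows by at most $\delta\log2$. By (\ref{rates}) and Lemma \ref{lem:dist}, both rates are below $R$, and for large $n$ the distortion is below $D$ by a fixed margin.

Fix an order on $\mathcal{X}$. The compressor forms a stream of bits as follows. Each reserved pair whose two ciphertext symbols differ gives one bit, which says whether the first symbol is the smaller. After these bits, the stream continues with private fair coins. Given $x^n$ and $K_1,\dots,K_t$, the stream is an i.i.d.\ sequence of fair bits, because the swap bits are independent and uniform.

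For each frame $z$ in turn, the compressor draws $T$ from the stream by rejection sampling. A trial uses $\lceil\log_2|\mathcal{A}(z)|\rceil$ bits and succeeds with probability greater than $1/2$. Given $x^n$ and $K_1,\dots,K_t$, the permutations $T_s$ are independent and uniform on their sets. So the proof of Lemma \ref{lem:secret} applies unchanged, and the secrecy is perfect.

We next count the bits used. Let $u$ be a plaintext frame, and let $\nu_i$ be the number of its segments that equal $u_i$. The size of $\mathcal{A}(z)$ is the product of the factorials of the multiplicities of the distinct segments. Hence $\log|\mathcal{A}(z)|\le\sum_i\log\nu_i$. Since $\E[\nu_i|u_i]\le1+mP_X^\ell(u_i)$, Jensen's inequality gives
\begin{align}
\frac1m\E\log|\mathcal{A}(z)|&\le\E\log\left(1+mP_X^\ell(X^\ell)\right)\nonumber\\
&\le\log2+2\epsilon\ell+\E\left|\ell H(X)+\log P_X^\ell(X^\ell)\right|\nonumber\\
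&\le2\epsilon\ell+O(\sqrt\ell).
\end{align}
The second line uses (\ref{choice}) and $R(D')\le H(X)$. The constant in the last line depends only on $P_X$. A frame therefore uses on average at most
\begin{align}
2\left(\E\log_2|\mathcal{A}(z)|+1\right)\le\ell m\left(6\epsilon+O(\ell^{-1/2})\right)
\end{align}
bits. This is less than $\ell m\,\delta p/4$ for large $\ell$.

The numbers of bits used by the frames are i.i.d.\ and have exponential tails. By the Chernoff bound, their sum is below $\delta pn/2$ except with exponentially small probability. The number of unequal reserved pairs is binomial with mean $p\lfloor\delta n\rfloor$, so it exceeds $\delta pn/2$ except with exponentially small probability. The probability $\eta_n$ that any private coin is read is thus exponentially small. This proves the second part.

For the third part, let the compressor output a fixed message whenever it would have read a private coin. The resulting message $J'$ is a function of the ciphertext, and $\Prob(J'\ne J)\le\eta_n$. The distortion grows by at most $\bar d\eta_n$, which fits within the margin. With $h_b$ the binary entropy function, Fano's inequality gives, for large $n$,
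\begin{align}
I(X^n;J')\le I(X^n;J)+H(J'|J)\le h_b(\eta_n)+\eta_n\log M .
\end{align}
The right side is exponentially small. A sufficiently small $\mu>0$ serves for both parts.

\section{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}
Condition on $X^n\in\mathcal{T}_P^n$. Then $X^n$ and every $\pi_k(X^n)$ are uniform on $\mathcal{T}_P^n$. Let $p_j$ be the fraction of $\mathcal{T}_P^n$ on which $g=j$, and let $J=g(\pi_K(X^n))$. Then $p_j$ is the conditional probability that $J=j$. For a fixed cipher, Jensen's inequality gives
\begin{align}
I(X^n;J\mid X^n\in\mathcal{T}_P^n)&\le\log\E\,\frac{P_{J|X^n}(J|X^n)}{p_J}\nonumber\\
&=\log\left[\frac1{N^2}\sum_{k,k'}\sum_{j:p_j>0}\frac{\Prob\big(g(\pi_k(X^n))=g(\pi_{k'}(X^n))=j\big)}{p_j}\right].\label{second}
\end{align}
For $k=k'$ the inner sum is at most $M$.

Choose the stored permutations independently and uniformly. For $k\ne k'$, the permutation $\pi_{k'}\pi_k^{-1}$ is uniform on $\mathcal{S}_n$. This is clear for type I. For type II, choose $i$ with $k_i\ne k_i'$. Then $\sigma_i$ or its inverse occurs exactly once in the product, so the product is uniform given the other generators.

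The sequence $\pi_k(X^n)$ is uniform on $\mathcal{T}_P^n$ for every cipher, and so it is independent of the cipher. For $k\ne k'$, the probability in (\ref{second}) therefore averages to $p_j^2$, and the inner sum averages to $1$. The expression in brackets has mean at most $M/N+(N-1)/N$. Apply Jensen's inequality again and average over $P$. The mean leakage over ciphers is at most $\log(1+(M-1)/N)$, so some cipher satisfies (\ref{upper}).

For the second part, consider each type $P$ with $|\mathcal{T}_P^n|\ge2N$, and put
\begin{align}
s_P=\left\lfloor\frac{|\mathcal{T}_P^n|}{2N}\right\rfloor\ge\frac{|\mathcal{T}_P^n|}{4N}.
\end{align}
Since $M\le N$, we can choose disjoint sets $E_{P,1},\dots,E_{P,M}\subset\mathcal{T}_P^n$ of size $s_P$. Define $g'=M+j$ on $E_{P,j}$, and $g'=g$ elsewhere. The two functions differ on at most a fraction $M/(2N)$ of each type class.

Take any permutation cipher with at most $N$ keys, and condition on such a type $P$. The output $M+j$ has probability $s_P/|\mathcal{T}_P^n|\ge1/(4N)$. Given this output, $X^n$ lies in $\bigcup_k\pi_k^{-1}(E_{P,j})$, a set of at most $Ns_P\le|\mathcal{T}_P^n|/2$ sequences. The posterior distribution of $X^n$ therefore has divergence at least $\log2$ from the uniform prior.

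Mutual information is the mean divergence of the posterior from the prior, and all outputs contribute nonnegative terms. The $M$ new outputs thus give a leakage of at least $M(\log2)/(4N)$ on this type class. Averaging over the type proves (\ref{lower}).

\end{document}
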